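\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\vpara}[1]{\medskip\noindent\textbf{#1 }}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\AsE}{\mathbb{AE}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vpi}{{\bm{\pi}}}
\newcommand{\vphi}{{\bm{\phi}}}
\newcommand{\vpsi}{{\bm{\psi}}}
\newcommand{\vrho}{{\bm{\rho}}}
\newcommand{\vsigma}{{\bm{\sigma}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
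\DeclareMathOperator{\diag}{diag}

\title{A Three-Lines Proof of the Matrix Chernoff Bound for Markov Chains,\\ with an Application to Co-occurrence Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the matrix Chernoff bound for Markov chains of [Qiu et al.\ NeurIPS '20]. It covers nonreversible chains, arbitrary starting distributions and complex Hermitian matrices, and it improves the prefactor $4d^2$ to $d$ and the constant $72$ to $16$. The earlier proofs we know of, including those from 2026, rest on a multi-matrix Golden--Thompson inequality. Ours uses no Golden--Thompson inequality and no matrix concavity theorem. We first average over the event that the bound is meant to control. This produces a single scalar entire function, to which Hadamard's three-lines theorem applies. The rest is Cauchy--Schwarz and the inequality $e^s\le 1+s+s^2$ for $|s|\le1$.

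The same lemmas give the convergence rate of co-occurrence matrices without the mixing-time prefactor that Qiu et al.\ asked to remove.
\end{abstract}

\section{Introduction}

The Chernoff bound~\cite{chernoff} says that an average of independent bounded random variables is exponentially unlikely to be far from its mean. It remains true when the samples come from a Markov chain with a spectral gap~\cite{gillman,healy,chung}, and when they are independent matrices~\cite{aw,tropp}. Allowing both at once is harder. Markov chain arguments handle a product of exponentials one factor at a time, but the exponential of a sum of matrices does not factor.

Garg, Lee, Song and Srivastava~\cite{garg} overcame this for walks on regular undirected graphs, by proving a variant of the multi-matrix Golden--Thompson inequality of Sutter, Berta and Tomamichel~\cite{sbt}. Qiu, Wang, Liao, Peng and Tang~\cite{qiu} used that variant to treat every regular (irreducible and aperiodic) finite Markov chain. In this work we show that no such inequality is needed. We prove the following theorem, whose notation is explained in Section~\ref{sec:prelim}.

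\begin{theorem}[Markov Chain Matrix Chernoff Bound]\label{thm:main}
Consider a regular Markov chain $\mP$ on $[N]$ whose stationary distribution is $\vpi$ and whose spectral expansion is $\lambda$. Suppose that $f:[N]\to\mathbb{C}^{d\times d}$ takes Hermitian values, that $\norm{f(v)}_2\le1$ for all $v$, and that $\sum_v\pi_vf(v)=0$. If $(v_1,\dots,v_k)$ is a random walk on $\mP$ with $v_1\sim\vphi$, then for every $\epsilon\in(0,1)$,
\begin{align*}
\Prob\Big[\lambda_{\max}\Big(\frac1k\sum_{j=1}^kf(v_j)\Big)\ge\epsilon\Big]&\le\norm{\vphi}_\vpi\,d\,\exp\big(-\epsilon^2(1-\lambda)k/16\big),\\
\Prob\Big[\lambda_{\min}\Big(\frac1k\sum_{j=1}^kf(v_j)\Big)\le-\epsilon\Big]&\le\norm{\vphi}_\vpi\,d\,\exp\big(-\epsilon^2(1-\lambda)k/16\big).
\end{align*}
\end{theorem}

Theorem~1 of~\cite{qiu} has the same hypotheses and the larger bound $4\norm{\vphi}_\vpi d^2\exp(-\epsilon^2(1-\lambda)k/72)$.

Our strategy is to view the sum $\sum_jf(v_j)$ as the derivative at $z=0$ of the product $\mF(z)=\prod_je^{zf(v_j)}$. Let $\vx$ be a unit top eigenvector of the sum, let $B$ be the event that its eigenvalue is at least $k\epsilon$, and put
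\[
g(z)=\E\big[\vx^*\mF(z)\vx\,\big|\,B\big].
\]
This scalar function is bounded by $1$ on the imaginary axis, with $g(0)=1$ and $g'(0)\ge k\epsilon$. By the three-lines theorem it must become exponentially large on a vertical line to the right. The spectral gap keeps the \emph{unconditional} second moment of $\mF$ much smaller on that line, so $B$ must be rare.

\subsection{Applications to Co-occurrence Matrices of Markov Chains}

The motivating application in~\cite{qiu} counts how often two states appear close together in a trajectory $(v_1,\dots,v_L)$ on $[n]$. Fix a window size $1\le T<L$ and real weights $\alpha_1,\dots,\alpha_T$. Write $\ve_v$ for the standard basis vectors and $\mPi=\diag(\vpi)$. The co-occurrence matrix and its asymptotic expectation are
\[
\mC=\frac1{L-T}\sum_{i=1}^{L-T}\sum_{r=1}^T\frac{\alpha_r}2\big(\ve_{v_i}\ve_{v_{i+r}}^\top+\ve_{v_{i+r}}\ve_{v_i}^\top\big),
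\qquad
\AsE[\mC]=\sum_{r=1}^T\frac{\alpha_r}2\big(\mPi\mP^r+(\mPi\mP^r)^\top\big).
\]

\begin{theorem}[Convergence Rate of Co-occurrence Matrices]\label{thm:rate}
Consider a regular Markov chain $\mP$ on $[n]$ whose stationary distribution is $\vpi$ and whose $\frac18$-mixing time is $\tau$. If $(v_1,\dots,v_L)$ is a random walk on $\mP$ with $v_1\sim\vphi$, and $\sum_r|\alpha_r|=1$, then for every $\epsilon\in(0,1)$,
\[
\Prob\big[\norm{\mC-\AsE[\mC]}_2\ge\epsilon\big]\le2\norm{\vphi}_\vpi\,n\,\exp\Big(-\frac{\epsilon^2(L-T)}{128(\tau+T)}\Big).
\]
\end{theorem}

Theorem~2 of~\cite{qiu} has $(\tau+T)n^2$ in place of the prefactor $n$, and $576$ in place of $128$. The conclusion of that paper asks whether the leading mixing-time factor can be dropped.

\vpara{Previous work}
The earlier proofs have two parts. The first passes from a sum to a product, separately for each trajectory, by a multi-matrix Golden--Thompson inequality. The version in~\cite{sbt} is proved by Stein--Hirschman interpolation of Schatten norms, followed by a Lie--Trotter limit. The version in~\cite{garg} works on a half-disk, and needs a conformal map and estimates for the Poisson kernel. The second part bounds the second moment of the product.
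\begin{itemize}
\item Qiu et al.~\cite{qiu} quote the inequality of~\cite{garg}. They lift the chain by Kronecker products, bound four blocks of the lifted operator, and solve two coupled recursions. A further reduction handles complex matrices.
\item Neeman, Shi and Ward~\cite{nsw} quote the same inequality and estimate the product by comparison with a two-state chain. Song~\cite{song} combines their estimate with the inequality of~\cite{sbt}, and obtains the prefactor $d$ and the sharp Hoeffding exponent. Zanetti~\cite{zanetti} applies the inequality of~\cite{garg} to time-inhomogeneous chains.
\item The simplest proof we know is Kachaiev's~\cite{kachaiev}. It shortens the second part to a factorization through the Le\'on--Perron operator, a Schur-complement argument, and a scalar estimate based on convexity and Hoeffding's lemma. It still quotes the multi-matrix inequality for the first part.
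\end{itemize}
Here the whole first part, \emph{including the proof of the quoted inequality}, is replaced by Lemma~\ref{lem:tail}. The second part becomes one quadratic estimate and its iteration (Lemmas~\ref{lem:step} and~\ref{lem:product}). We do not aim at the sharp constant of~\cite{song,kachaiev}.

Several ingredients are borrowed. Interpolating the product $\mF(z)$ from the imaginary axis, where it is unitary, is the idea of~\cite{sbt}. That the imaginary part of $z$ costs nothing in the product estimate is used in~\cite{nsw,song,kachaiev}. The recursion in Lemma~\ref{lem:product} is the transfer operator of~\cite{garg}, written on matrix-valued functions as in~\cite{zanetti,kachaiev}. The splitting into constant and centered parts is standard~\cite{healy,chung}. The step we believe to be new is to condition and average \emph{before} interpolating. Interpolating trajectory by trajectory calls for a boundary integral that can be exchanged with the expectation. Once the expectation has been taken, a supremum over the boundary is enough, and the scalar three-lines theorem provides it.

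\vpara{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:chernoff} contains the complete proof of Theorem~\ref{thm:main}. Section~\ref{sec:rate} derives Theorem~\ref{thm:rate}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\vpara{Markov Chains}
We use the definitions of~\cite{qiu}. A chain is identified with its transition matrix $\mP$. If it is regular, its stationary distribution $\vpi$ has positive entries. For $\vx\in\mathbb{C}^N$ let $\norm{\vx}_\vpi^2=\sum_v|x_v|^2/\pi_v$. By Cauchy--Schwarz, $\norm{\vphi}_\vpi\ge1$ for every distribution $\vphi$. The \emph{spectral expansion} $\lambda=\lambda(\mP)\in[0,1]$ is the least nonnegative number such that
\[
\norm{\mP^\top\vx}_\vpi\le\lambda\norm{\vx}_\vpi\qquad\text{whenever }\textstyle\sum_vx_v=0.
\]
The \emph{$\delta$-mixing time} is the least $\tau$ for which every row of $\mP^\tau$ is within total variation distance $\delta$ of $\vpi$.

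\vpara{Matrix-Valued Functions}
For matrices, $\norm{\cdot}_2$ is the operator norm and $\norm{\cdot}_F$ is the Frobenius norm. Functions $u,w:[N]\to\mathbb{C}^{d\times d}$ are multiplied and exponentiated pointwise, and we set
\[
\langle u,w\rangle=\sum_v\pi_v\Tr[w(v)^*u(v)],\qquad\norm{u}^2=\langle u,u\rangle,\qquad(\mP u)(v)=\sum_{v'}\mP_{v,v'}\,u(v').
\]
Call $w$ \emph{centered} if $\sum_v\pi_vw(v)=0$. Centered functions are orthogonal to constant ones. The operator $\mP$ fixes constant functions and keeps centered functions centered. Moreover,
\begin{equation}\label{eq:gap}
\norm{\mP w}\le\lambda\norm{w}\qquad\text{for centered }w.
\end{equation}
It suffices to check this entry by entry, that is, for $d=1$. The entries of $\vx=\mPi\mP w$ sum to zero, and $\norm{\vx}_\vpi=\norm{\mP w}$. Hence $\norm{\mP w}^2=(\mP^\top\vx)^*w\le\norm{\mP^\top\vx}_\vpi\norm{w}\le\lambda\norm{\mP w}\norm{w}$.

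\vpara{The Three-Lines Theorem}
We quote one textbook fact about scalar functions.

\begin{theorem}[Hadamard; see Theorem~12.8 in~\cite{rudin}]\label{thm:hadamard}
Let $b,M>0$, and let $g:\mathbb{C}\to\mathbb{C}$ be entire and bounded on the strip $0\le\re z\le b$. If $|g|\le1$ on the line $\re z=0$ and $|g|\le M$ on the line $\re z=b$, then $|g(s)|\le M^{s/b}$ for all $s\in[0,b]$.
\end{theorem}

To prove it, apply the maximum modulus principle to $g(z)M^{-z/b}e^{\delta z^2}$ on tall rectangles, and let $\delta\downarrow0$.

\section{Matrix Chernoff Bounds for Markov Chains}\label{sec:chernoff}

The first lemma passes from a sum to a product. It assumes nothing about how the matrices depend on one another.

\begin{lemma}[From Sums to Products]\label{lem:tail}
Let $\mH_1,\dots,\mH_k$ be random $d\times d$ Hermitian matrices on a finite probability space. Put $\mS=\sum_j\mH_j$ and $\mF(z)=e^{z\mH_1}\cdots e^{z\mH_k}$. For every $t>0$ and every event $B$ of positive probability,
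\[
\Prob[B]\le\exp\big(-t\,\E[\lambda_{\max}(\mS)\mid B]\big)\,\sup_{\re z=t/2}\E\norm{\mF(z)}_2^2.
\]
\end{lemma}

\begin{proof}
For each outcome choose a unit vector $\vx$ with $\vx^*\mS\vx=\lambda_{\max}(\mS)$, and define
\[
g(z)=\E\big[\vx^*\mF(z)\vx\,\big|\,B\big].
\]
This is a finite sum of entire functions. Since $\mF(0)=\mI$ and $\mF'(0)=\mS$, we have $g(0)=1$ and $g'(0)=\E[\lambda_{\max}(\mS)\mid B]$. Since $\norm{e^{z\mH_j}}_2\le e^{|\re z|\,\norm{\mH_j}_2}$, the function $g$ is bounded on vertical strips, and $|g|\le1$ on the imaginary axis. On the line $\re z=t/2$, Cauchy--Schwarz gives
\[
|g(z)|^2\le\E\big[\norm{\mF(z)}_2^2\,\big|\,B\big]\le M^2,\qquad\text{where}\quad M^2=\frac1{\Prob[B]}\sup_{\re\zeta=t/2}\E\norm{\mF(\zeta)}_2^2.
\]
By Theorem~\ref{thm:hadamard}, $\re g(s)\le M^{2s/t}$ for $s\in[0,t/2]$. Both sides equal $1$ at $s=0$, so comparing their derivatives there gives $t\,g'(0)\le\log M^2$. This rearranges to the claim.
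\end{proof}

For the next two lemmas, let $\mP$ and $f$ be as in Theorem~\ref{thm:main}, and assume that
\[
\gamma=1-\lambda>0\qquad\text{and}\qquad0<t\le\gamma/2.
\]

\begin{lemma}[The Effect of One Step]\label{lem:step}
Every $u:[N]\to\mathbb{C}^{d\times d}$ satisfies $\norm{e^{tf}\,\mP u}\le e^{4t^2/\gamma}\norm{u}$.
\end{lemma}

\begin{proof}
Write $u=c+w$ with $c$ constant and $w$ centered. Then $\mP u=c+y$, where $y=\mP w$ is centered. From~\eqref{eq:gap} and $(1+2\gamma)\lambda^2\le(1+\gamma)^2(1-\gamma)^2\le1$ we get
\begin{equation}\label{eq:slack}
\norm{\mP u}^2+2\gamma\norm{y}^2=\norm{c}^2+(1+2\gamma)\norm{y}^2\le\norm{c}^2+\norm{w}^2=\norm{u}^2.
\end{equation}
The eigenvalues of $2tf(v)$ lie in $[-1,1]$, where $e^s\le1+s+s^2$. Hence $e^{2tf(v)}\preceq(1+4t^2)\mI+2tf(v)$. Also $\langle fc,c\rangle=0$, because $f$ is centered. Therefore
\begin{align*}
\norm{e^{tf}\,\mP u}^2&\le(1+4t^2)\norm{\mP u}^2+2t\,\langle f\cdot(c+y),\,c+y\rangle\\
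&\le(1+4t^2)\norm{\mP u}^2+4t\norm{c}\norm{y}+2t\norm{y}^2\\
&\le(1+4t^2)\norm{\mP u}^2+\frac{4t^2}\gamma\norm{c}^2+2\gamma\norm{y}^2
\ \le\ \Big(1+\frac{8t^2}\gamma\Big)\norm{u}^2.
\end{align*}
The second step uses Cauchy--Schwarz and $\norm{f(v)}_2\le1$. The third uses the AM--GM inequality and $2t\le\gamma$. The last uses~\eqref{eq:slack}, together with $\norm{c}\le\norm{\mP u}\le\norm{u}$ and $\gamma\le1$. Finally, $1+8t^2/\gamma\le e^{8t^2/\gamma}$.
\end{proof}

\begin{lemma}[Second Moment of the Product]\label{lem:product}
If $v_1\sim\vphi$ and $\re z=t/2$, then
\[
\E\norm{e^{zf(v_1)}\cdots e^{zf(v_k)}}_F^2\le\norm{\vphi}_\vpi\,d\,e^{4kt^2/\gamma}.
\]
\end{lemma}

\begin{proof}
Let $\mF_j=e^{zf(v_1)}\cdots e^{zf(v_j)}$, and let $u_j(v)$ be the expectation of the Hermitian matrix $\mF_j\mF_j^*$ for the walk started at $v_1=v$. By the Markov property,
\[
u_0=\mI,\qquad u_j=e^{zf}\,(\mP u_{j-1})\,e^{\bar zf}.
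\]
For any $\mA$ and any Hermitian $\mX$, Cauchy--Schwarz gives $\norm{\mA\mX\mA^*}_F^2=\Tr[(\mA^*\mA\mX)^2]\le\norm{\mA^*\mA\mX}_F^2$. We use this with $\mA=e^{zf(v)}$, for which $\mA^*\mA=e^{tf(v)}$, and then apply Lemma~\ref{lem:step}:
\[
\norm{u_j}\le\norm{e^{tf}\,\mP u_{j-1}}\le e^{4t^2/\gamma}\norm{u_{j-1}}.
\]
Since $\norm{u_0}=\sqrt d$, one more use of Cauchy--Schwarz gives
\[
\E\norm{\mF_k}_F^2=\sum_v\phi_v\Tr[u_k(v)]\le\norm{\vphi}_\vpi\sqrt d\,\norm{u_k}\le\norm{\vphi}_\vpi\,d\,e^{4kt^2/\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B$ be the event $\lambda_{\max}(\sum_jf(v_j))\ge k\epsilon$. The first bound is trivial if $\Prob[B]=0$ or $\lambda=1$. Otherwise take $t=\gamma\epsilon/8$ and $\mH_j=f(v_j)$. Since $\norm{\cdot}_2\le\norm{\cdot}_F$, Lemmas~\ref{lem:tail} and~\ref{lem:product} give
\[
\Prob[B]\le\norm{\vphi}_\vpi\,d\,\exp\big(-tk\epsilon+4kt^2/\gamma\big)=\norm{\vphi}_\vpi\,d\,\exp\big(-\epsilon^2\gamma k/16\big).
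\]
The second bound is the first one applied to $-f$.
\end{proof}

\section{Convergence Rate of Co-occurrence Matrices of Markov Chains}\label{sec:rate}

We follow the three steps of~\cite{qiu}: build a chain of windows, define a function on it, and split the walk into sub-chains. The change is in the last step. Lemma~\ref{lem:tail} allows the same event $B$ for every sub-chain, so we can add the resulting estimates and avoid a union bound. This parallels the averaging over sub-chains in the scalar case~\cite{chung}. Note that Section~\ref{sec:chernoff} used regularity only to have a stationary distribution with positive entries.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $m=\tau+T$.

\vpara{Step One}
The windows $X_i=(v_i,\dots,v_{i+T})$ form a Markov chain $\mQ$ on the set of $T$-step paths $(a_0,\dots,a_T)$ allowed by $\mP$. It has the positive stationary distribution
\[
\sigma_{(a_0,\dots,a_T)}=\pi_{a_0}\mP_{a_0,a_1}\cdots\mP_{a_{T-1},a_T}.
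\]
If the first state of a window has law $\vpsi$, then the law $\vrho$ of the window has density $\psi_{a_0}/\pi_{a_0}$ with respect to $\vsigma$. Hence $\norm{\vrho}_\vsigma=\norm{\vpsi}_\vpi$ and $\norm{\vrho-\vsigma}_1=\norm{\vpsi-\vpi}_1$. This has two consequences.

First, the law of each $X_i$ has $\vsigma$-norm at most $\norm{\vphi}_\vpi$, because $\mP^\top$ does not increase the $\vpi$-norm.

Second, every row of $\mR=\mQ^m$ is within $\ell_1$ distance $\frac14$ of $\vsigma$, because $X_{i+m}$ begins $\tau$ steps after $X_i$ ends. It follows that $\lambda(\mR)\le\frac12$. This is Claim~3.1 of~\cite{chung}, and we recall the argument. Let $\mR^\dagger$ be the adjoint of $\mR$ in $L^2(\vsigma)$, which is the time-reversed chain. Then $\lambda(\mR)$ is the norm of $\mR^\dagger$ on centered scalar functions. If this norm is nonzero, then $\mR\mR^\dagger h=\lambda(\mR)^2h$ for some centered $h\ne0$. As $\mR^\dagger h$ is also centered,
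\[
\lambda(\mR)^2\norm{h}_\infty=\norm{\mR\mR^\dagger h}_\infty\le\tfrac14\norm{\mR^\dagger h}_\infty\le\tfrac14\norm{h}_\infty.
\]

\vpara{Step Two}
For a window $X=(a_0,\dots,a_T)$ define
\[
\mC_X=\sum_{r=1}^T\frac{\alpha_r}2\big(\ve_{a_0}\ve_{a_r}^\top+\ve_{a_r}\ve_{a_0}^\top\big),\qquad f(X)=\tfrac12\big(\mC_X-\AsE[\mC]\big).
\]
Each $\mC_X$ is symmetric with norm at most $\sum_r|\alpha_r|=1$, and $\sum_X\sigma_X\mC_X=\AsE[\mC]$. So $f$ is symmetric and centered, and $\norm{f(X)}_2\le1$. Moreover,
\[
\mC-\AsE[\mC]=\frac2{L-T}\sum_{i=1}^{L-T}f(X_i).
\]

\vpara{Step Three}
Split $\{1,\dots,L-T\}$ into its nonempty residue classes modulo $m$. Let class $q$ have $k_q$ elements, and let $\mS_q$ be the sum of $f(X_i)$ over it. The windows in one class form a walk on $\mR$.

Let $B$ be the event $\lambda_{\max}(\mC-\AsE[\mC])\ge\epsilon$. We may assume that $\Prob[B]>0$. Take $t=\epsilon/32$. By Step One, Lemmas~\ref{lem:tail} and~\ref{lem:product} apply to each class with $\gamma\ge\frac12$, and they give
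\[
t\,\E[\lambda_{\max}(\mS_q)\mid B]\le\log\frac{\norm{\vphi}_\vpi\,n}{\Prob[B]}+8k_qt^2.
\]
On $B$ we have $\sum_q\lambda_{\max}(\mS_q)\ge\lambda_{\max}(\sum_q\mS_q)\ge\epsilon(L-T)/2$. There are at most $m$ classes and the logarithm is nonnegative, so summing over $q$ yields
\[
m\log\frac{\norm{\vphi}_\vpi\,n}{\Prob[B]}\ge\Big(\frac{t\epsilon}2-8t^2\Big)(L-T)=\frac{\epsilon^2(L-T)}{128}.
\]
The same argument for $-f$ controls $\lambda_{\min}$. Adding the two probabilities proves the theorem.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have derived the matrix Chernoff bound for Markov chains from the scalar three-lines theorem and a one-step norm estimate. For co-occurrence matrices, any trajectory length
\[
L\ge T+128(\tau+T)\,\epsilon^{-2}\log\big(2n\norm{\vphi}_\vpi/\delta\big)
\]
gives error below $\epsilon$ with probability at least $1-\delta$. We end with two questions.
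\begin{itemize}
\item Lemma~\ref{lem:tail} holds under arbitrary dependence. For which processes other than Markov chains can the second moment of the product be bounded as easily?
\item Lemma~\ref{lem:step} replaces $f(v)^2$ by $\mI$. Does keeping this term lead to an equally short proof of Bernstein-type bounds such as those in~\cite{nsw,song}?
\end{itemize}

\end{document}
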